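# Scaling Laws for Precision in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two functional forms are used to describe how the loss of a quantized network depends on its bit-width. One shrinks the parameter count, and the other adds an error term. Existing theory compares them in linear models and attributes the difference to the number format. We determine the optimal scaling law for ReLU networks learning a power-law teacher, over all training algorithms and all formats with $b$ bits per weight, and find that depth decides its form. With one hidden layer of width $M$ and $N$ samples in dimension $d$, the optimal excess risk has order $M^{1-a}+(d/N)^{(a-1)/a}+(4^b\log M)^{-3/2}$, where $a$ is the teacher's exponent. Hence no fixed precision gives a power law in the width. With two or more hidden layers the last term disappears, and quantization multiplies the width by $1-\Theta(4^{-b})$. Uniform integers attain both laws, and no floating-point or vector format improves them by more than a constant factor. The lower bounds allow weights of any magnitude. For scalar formats, the logarithmic barrier extends to arbitrary activation functions.

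## 1 Introduction

Large networks are stored and run with a few bits per weight, so precision must be budgeted together with model size and dataset size. The budget depends on an exchange rate: how much extra width makes up for removing one bit from every weight?

Experiments suggest two answers. Kumar et al. (2025) fit a law in which $b$-bit weights replace the model size $M$ by $M(1-e^{-b/\gamma})$, so that a constant factor in size pays for any precision. Sun et al. (2025) and Chen et al. (2025) keep $M$ and add a separate quantization error.

Zhang et al. (2026) asked which form is correct. They analyzed quantized SGD for sketched linear regression and tied the two forms to integer-like and floating-point-like noise. They left matching bounds, nonlinear models and other optimizers open. We answer the question for quantized weights in a nonlinear model with learned features. Our bounds match and cover every training algorithm.

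**Our setting.** A student observes $N$ samples with $x\sim\mathcal N(0,I_d)$ and noisy labels from the teacher
$$f^*(x)=\sum_{i\ge1}s_i\sqrt{\lambda_i}\,|\langle u_i,x\rangle|,\qquad \lambda_i=i^{-a},\quad a>1 .$$
The signs $s_i$ and unit vectors $u_i$ are random and unknown. Since $|t|=t_++(-t)_+$, the teacher is a ReLU network. The student may be trained in any way, but it must return a network whose $M$ first-layer weight vectors lie in a $b$-bit format.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\mathcal N(0,I_d))$. Distances and inner products between functions refer to this space. The standard normal density is $\varphi$. The constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend at most on $a$ and on the exponent $p$ of Assumption 3.3.

**Our main results.** The two empirical forms correspond to two depths.

- **Additive error (one hidden layer).** The optimal excess risk is
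$$M^{1-a}+(d/N)^{\frac{a-1}{a}}+(4^b\log M)^{-3/2}$$
up to constants. Removing one bit has the same effect on the last term as replacing $M$ by $M^{1/4}$.
- **Effective model size (two or more hidden layers).** The full-precision rate holds for every $b\ge1$, and $M_{\rm eff}=M(1-\Theta(4^{-b}))$.

Theorems 4.1 and 4.2 are the formal statements. Theorem 4.4 shows that changing the activation does not remove the first effect: with $q$ levels per weight, representing a degree-$k$ feature takes $\exp(\Theta(k/q^2))$ neurons.

## 2 Related Work

**Empirical scaling laws for quantized models.** Kumar et al. (2025) and Frantar et al. (2025) model quantization by an effective parameter count. Sun et al. (2025) and Chen et al. (2025) use an additive penalty.

**Approximation by quantized networks.** One extra layer removes large weights from threshold circuits (Goldmann et al., 1992). For ReLU networks, extra depth can replace precision through binary expansions (Sreenivasan et al., 2021; Ou et al., 2024), and our construction for $b\le2$ uses this idea. Ou et al. also give tight minimax bounds for univariate Lipschitz functions. Gonon et al. (2022), Soltanalian (2026), and Patel and Soltanalian (2026) study related trade-offs.

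Yehudai and Shamir (2019) show that random features cannot approximate a single neuron. Their directions are fixed in advance, whereas our student selects the best $M$ among $2^{bd}$ directions. Vardi and Shamir (2020) remove large weights at the cost of extra layers, which we cannot afford here. Testing a shallow network at high frequencies follows Eldan and Shamir (2016).

**Theoretical understandings of scaling laws.** Lin et al. (2024) derived a joint law in $M$ and $N$ for sketched linear regression. Zhang et al. (2026) added quantization, and Wang and Mahoney (2026) proved matching bounds for SGD with stochastically rounded features. Both works round the arithmetic of training and evaluate a linear predictor exactly. We constrain the weights of the delivered network, as quantization-aware training and post-training quantization do.

Power-law teachers are studied at full precision by Ren et al. (2025) and Nguyen and Barbier (2026). The exponents of our first two terms appear in that literature. Our contribution is the dependence on precision.

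## 3 Theoretical Setup

### 3.1 Quantization Operation

**Definition 3.1.** A *$b$-bit format* is a set $\mathcal C\subset\mathbb R^d$ with at most $2^{bd}$ elements, fixed before the teacher is drawn. The format $\mathrm{INT}_b$ consists of the vectors with entries in the uniform $2^b$-point grid on $[-1,1]$, endpoints included.

This covers integer, floating-point, block-scaled and vector formats, with or without a fixed rotation. We use three classes of networks. In each, $w_1,\dots,w_M\in\mathcal C$, while scales, biases and output weights are unrestricted real numbers.

- $\mathcal F_1(M,\mathcal C)$ consists of the functions $v_0+\sum_{j\le M}v_j(r_j\langle w_j,x\rangle-\beta_j)_+$.
- $\mathcal F_2(M,\mathcal C)$ has the same first layer, then $2M$ ReLU units whose weight vectors are multiples of $0/1$ vectors, then an affine readout.
- $\mathcal F_\infty(M,\mathcal C)$ consists of all square-integrable functions of $(\langle w_j,x\rangle)_{j\le M}$. It allows any architecture after the first layer.

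The multiplicative quantizer of Zhang et al. has error covariance at most $\epsilon ww^\top$ at input $w$, so its error is parallel to $w$. A format has only finitely many directions, and the resulting angular error drives our bounds.

### 3.2 Data Model

**Assumption 3.2 (Teacher).** The signs $s_i$ are uniform, and $u_i=\xi_i/|\xi_i|$ with $\xi_i$ uniform on $[-1,1]^d$. All are independent. Given the teacher, the samples are i.i.d., with labels $f^*(x)+\mathcal N(0,1)$.

For $L\in\{1,2,\infty\}$ define
$$\mathcal R_L(M,N,\mathcal C)=\inf_{\widehat F}\mathbb E\|\widehat F-f^*\|^2,\qquad \mathrm{Approx}_L(M,\mathcal C)=\mathbb E\,\mathrm{dist}^2\big(f^*,\mathcal F_L(M,\mathcal C)\big).$$
The infimum is over all randomized estimators with values in $\mathcal F_L(M,\mathcal C)$. The same infimum over unrestricted estimators is $\mathrm{Bayes}(N)$.

**Assumption 3.3 (Range).** Fix $p\ge1$. The dimension $d$ is sufficiently large in terms of $a$ and $p$. Moreover $2\le M\le d^p$ and $d\le N\le d^{1+a}$, and $b\ge1$ is an integer.

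## 4 Main Theory

### 4.1 One Hidden Layer

**Theorem 4.1 (Scaling law with one hidden layer).** Under Assumptions 3.2 and 3.3, every $b$-bit format satisfies
$$\mathcal R_1(M,N,\mathcal C)\gtrsim M^{1-a}+\Big(\frac dN\Big)^{\frac{a-1}{a}}+\frac1{(4^b\log M)^{3/2}} .$$
For $\mathcal C=\mathrm{INT}_b$ the reverse inequality also holds.

The last term cannot be absorbed by multiplying $M$ by a function of $b$. When it dominates, the network performs like a full-precision network of width $(4^b\log M)^{3/(2a-2)}$.

### 4.2 Two or More Hidden Layers

Let $A(M)=(1-2/\pi)\sum_{i>M}\lambda_i$. The proofs below show that this is the limit of $\mathrm{Approx}_2$ and of $\mathrm{Approx}_\infty$ for real weights as $d\to\infty$.

**Theorem 4.2 (Scaling law with two or more hidden layers).** Under Assumptions 3.2 and 3.3, every $b$-bit format satisfies
$$\mathcal R_2(M,N,\mathrm{INT}_b)\lesssim M^{1-a}+(d/N)^{\frac{a-1}a}\lesssim\mathcal R_\infty(M,N,\mathcal C).$$
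Moreover, for all fixed $M,b$ and every sequence of $b$-bit formats $\mathcal C_d$,
$$\liminf_{d\to\infty}\frac{\mathrm{Approx}_\infty(M,\mathcal C_d)}{A(M)}\ge1+c\,4^{-b},\qquad \limsup_{d\to\infty}\frac{\mathrm{Approx}_2(M,\mathrm{INT}_b)}{A(M)}\le1+C\,4^{-b}.$$

**Connection with empirical scaling laws.** Since $A(M)$ is asymptotically proportional to $M^{1-a}$, the second part says that $M_{\rm eff}=M(1-\Theta(4^{-b}))$ for large $M$. This is the form fitted by Kumar et al., and further layers cannot improve it. Theorem 4.1 gives a setting in which an additive term is unavoidable. The two laws lead to different allocations of memory.

**Corollary 4.3 (Optimal precision).** Let $N=d^{1+a}$, and impose $Mb\le T$ for a large budget $T\le d$.

- With one hidden layer, the best risk has order $(T/\log T)^{1-a}$. It is attained at $b=\lceil\frac{a-1}3\log_2T\rceil$, and attaining it requires $b\ge(\frac{a-1}3-o(1))\log_2T$.
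- With two or more hidden layers, the best risk has order $T^{1-a}$. It is attained at $b=1$.

### 4.3 General Activations

Let $\mathcal G(M,q)$ consist of the sums $\sum_{j\le M}g_j(\langle w_j,x\rangle)$ with square-integrable terms, where each $w_j$ has at most $q\ge2$ distinct entries. Each neuron may choose its own activation $g_j$ and its own $q$ values after seeing the teacher. Thus learned lookup tables and zero points are included. Write $\hat\sigma_k$ for the coefficients of $\sigma$ in the orthonormal Hermite basis.

**Theorem 4.4 (Arbitrary activations).** Let $\sigma\in L^2(\mathcal N(0,1))$ and $f=\sigma(\langle u_1,\cdot\rangle)$. With probability at least $1-2e^{-d/(64q^2)}$, for all $M$,
$$\mathrm{dist}^2(f,\mathcal G(M,q))\ge\sum_k\hat\sigma_k^2\,\big(1-Me^{-k/(448q^2)}\big)_+ .$$
Conversely,
$$\limsup_{d\to\infty}\mathbb E\,\mathrm{dist}^2(f,\mathcal G(M,q))\le\sum_k\hat\sigma_k^2\min\big\{1,\,M^{-1}e^{16k/q^2}\big\}.$$

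A width-$M$ network therefore captures the Hermite components of degree up to order $q^2\log M$ and loses the rest.

**Corollary 4.5.** Fix $q$, and suppose that $\sigma$ does not agree almost everywhere with an entire function. Then $\liminf_{d}\mathbb E\,\mathrm{dist}^2(f,\mathcal G(M,q))$ is not $O(M^{-\alpha})$ for any $\alpha>0$. This applies to ReLU, squared ReLU, SiLU, softplus and tanh.

## 5 Proof Overview

**A proof roadmap.** The optimal risk has the order of $\mathrm{Bayes}(N)+\mathrm{Approx}$ (Lemma B.1), and precision enters only the second term. A volume bound shows that every vector of a $b$-bit format makes an angle $\theta\gtrsim2^{-b}$ with a teacher direction. A second layer can add several first-layer outputs before applying the nonlinearity, and so reduce this angle. One hidden layer cannot.

**Challenge I: Cancellation between neurons.** At frequency $\omega$ along $u_1$, a misaligned neuron is damped by $e^{-c\omega^2\theta^2}$, while the teacher decays like $\omega^{-2}$. Large output weights of opposite signs could undo this damping.

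**Our strategy.** We cross a neuron's hyperplane along a random segment and sum by parts twice. This expresses the network's response to a smooth test through its affine pieces. The response is then at most $\mathrm{poly}(M)$ times the norm of the network (Lemma D.2). Hence frequencies above order $2^b\sqrt{\log M}$ are out of reach.

For arbitrary activations we use equal entries in place of affine pieces. We build a matrix $0\preceq P\preceq I$ that annihilates every $w_j^{\otimes k}$ and nearly preserves $u_1^{\otimes k}$. The idea comes from exclusion measurements in quantum information (Pusey et al., 2012).

**Challenge II: Unbiased rounding is biased after a nonlinearity.** Averaging stochastic roundings of one neuron blurs its kink. The resulting error does not decrease with the number of copies.

**Our strategy.** We invert the blur up to frequency of order $2^b\sqrt{\log M}$. For this we take a deconvolution kernel (Stefanski and Carroll, 1990; Fan, 1991), realize it through the biases, and sample neurons as in Barron (1993). A few further neurons cancel the leading part of the sampling error.

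## 6 Conclusion

For a power-law ReLU teacher, depth determines how precision enters the scaling law, and the choice of format cannot improve on integers beyond constants. With one hidden layer, a power law in the width requires precision that grows like $\log M$. With two, constant precision suffices and costs a fraction $\Theta(4^{-b})$ of the width.

**Limitations.** (1) The estimator behind the upper bounds is not computationally efficient. (2) Activations and the $O(M)$ scales, biases and output weights remain real, and the integer constructions use bounded teacher entries. (3) Theorem 4.1 gives every neuron the same precision. Spending more bits on the leading teacher units avoids the additive term.

# Appendix

Section A assembles the theorems from the reductions in Section B, the upper bounds in Section C and the lower bounds in Section D. Section E contains the facts about random directions.

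## A Omitted Proofs

By Lemma B.1 and Propositions C.5 and D.7, $\mathcal R_L\asymp\mathrm{Approx}_L+(d/N)^{(a-1)/a}$. Also $\mathcal R_L\gtrsim M^{1-a}$. For $M\le cd$ this follows from Proposition D.4, and otherwise from $(d/N)^{(a-1)/a}\ge d^{1-a}$.

**Proof of Theorem 4.1.** The upper bound is Proposition C.2. For the lower bound, if $b>a\log_2M$, the last term is $O(M^{1-a})$. Otherwise apply Lemma E.2 with one vector. With probability at least $1/2$, the line through any nonzero $w\in\mathcal C$ is at distance at least $\theta\asymp2^{-b}$ from $u_1$. Lemma B.2 with $I=\{1\}$ and Proposition D.3 give
$$\mathrm{Approx}_1\gtrsim\big(\theta^2/\log(4M/\theta)\big)^{3/2}\asymp(4^b\log M)^{-3/2}.\qquad\square$$

**Proof of Theorem 4.2.** Combine the first paragraph with Propositions C.3 and D.5. $\square$

**Proof of Corollary 4.3.** The data term is $d^{1-a}\le T^{1-a}$. Substituting the stated $b$ and $M=\lfloor T/b\rfloor$ gives the upper bounds. With one hidden layer, risk $O((T/\log T)^{1-a})$ forces $8^{-b}\lesssim T^{1-a}(\log T)^{a+1/2}$. This gives the bound on $b$, hence $M\lesssim T/\log T$ and the lower bound on the risk. With more layers, use $M\le T$. $\square$

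**Proof of Theorem 4.4.** Combine Propositions C.4 and D.6. $\square$

**Proof of Corollary 4.5.** Suppose the error is $O(M^{-\alpha})$. Taking $M=\lfloor e^{k/(448q^2)}/2\rfloor$ shows that $\hat\sigma_k$ decays exponentially. Then $\sigma(t)=\mathbb E\,\tilde\sigma(\rho t+\sqrt{1-\rho^2}Z)$ for some $\rho<1$ and $\tilde\sigma\in L^2(\mathcal N(0,1))$, with $Z$ standard normal. This Gaussian integral is entire in $t$. $\square$

## B Initial Study

### B.1 Preliminary

The Hermite expansion assigns to $f$ symmetric tensors $T_kf\in(\mathbb R^d)^{\otimes k}$, linear in $f$, with $\|f\|^2=\sum_k\|T_kf\|_F^2$. We use the following standard facts.

- If $f=\sigma(\langle u,\cdot\rangle)$ and $|u|=1$, then $T_kf=\hat\sigma_ku^{\otimes k}$.
- If $f$ depends only on the projection of $x$ onto a subspace $V$, then $T_kf\in V^{\otimes k}$.
- For $\sigma=|\cdot|$, we have $\hat\sigma_k\ne0$ exactly when $k$ is even, and $\sum_{k\ge2}\hat\sigma_k^2=1-2/\pi$.

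If functions $e_i$ do not depend on the signs, then
$$\mathbb E\Big\|\sum_is_i\sqrt{\lambda_i}\,e_i\Big\|^2=\sum_i\lambda_i\,\mathbb E\|e_i\|^2.\tag{1}$$
Call $\xi$ *regular* if $|\xi|^2\ge d/4$. Our constructions give output weight zero to irregular teacher units. By (1) and Lemma E.1, this costs $O(e^{-cd})$.

For $i\le K$ put $m_i=\lceil a\log_2(2K/i)\rceil$. For a constant $C_a$,
$$\sum_{i\le K}m_i\le C_aK,\qquad\sum_{i\le K}\lambda_i4^{-m_i}\le K^{1-a}.\tag{2}$$

### B.2 Risk Decomposition

**Lemma B.1.** $\max\{\mathrm{Approx}_L,\mathrm{Bayes}\}\le\mathcal R_L\le2\,\mathrm{Approx}_L+8\,\mathrm{Bayes}$.

*Proof.* The first inequality is immediate. Given an estimator $\hat f$, output an $\varepsilon$-nearest point $\widehat F$ from a countable dense subset of $\mathcal F_L$. Then $\|\widehat F-f^*\|\le2\|\hat f-f^*\|+\mathrm{dist}(f^*,\mathcal F_L)+\varepsilon$. $\square$

Let $f_I$ be the sum of the teacher's terms with indices in $I$.

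**Lemma B.2.** For $L\in\{1,\infty\}$ and any index set $I$, we have $\mathbb E\,\mathrm{dist}^2(f_I,\mathcal F_L(2M,\mathcal C))\le\mathrm{Approx}_L(M,\mathcal C)$.

*Proof.* Both $f_I+f_{I^c}$ and $f_I-f_{I^c}$ have the law of $f^*$. The average of their approximants lies in $\mathcal F_L(2M,\mathcal C)$. Apply convexity of the squared norm. $\square$

## C Upper Bound Analysis

Let $\Delta=2/(2^b-1)\asymp2^{-b}$ be the grid spacing. For each entry of a vector in $[-1,1]^d$, fix a grid interval containing it. A *rounding* of the vector selects one endpoint of each interval.

### C.1 One Hidden Layer

**Lemma C.1 (One neuron).** Let $\xi$ be regular, $u=\xi/|\xi|$, $1\le n\le d$ and $m\ge1$. Some $F\in\mathcal F_1(4n+4m,\mathrm{INT}_b)$ satisfies
$$\big\|F-|\langle u,\cdot\rangle|\big\|^2\lesssim\Delta^3(\log2n)^{-3/2}+\Delta^24^{-m}.$$

*Proof.* Write $t=\langle u,x\rangle$. Call $w$ a *corner* if $|\xi|w$ is a rounding of $\xi$. The entries of $w-u$ are then at most $2\Delta/\sqrt d$ in absolute value. For $w',w''$ within $2\Delta$ of $u$,
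$$\big\|\,|\langle w',x\rangle|-|\langle w'',x\rangle|-\mathrm{sign}(t)\langle w'-w'',x\rangle\big\|^2\lesssim\Delta\,|w'-w''|^2.\tag{3}$$
Indeed, the function is bounded by $2|\langle w'-w'',x\rangle|$. It vanishes unless $\langle w',x\rangle$ or $\langle w'',x\rangle$ differs from $t$ in sign. For $\Delta<1/4$, each of these events has probability $O(\Delta)$ and depends only on the polar angle of $x$ in one plane. That angle is independent of the radius and of the orthogonal coordinates. For $\Delta\ge1/4$ the pointwise bound suffices.

Let $w=u+z$ be a random corner whose entries $z_\ell$ are independent with mean zero. Then $\mathbb Ez_\ell^2\le\Delta^2/d$, so $\tau^2:=\mathbb E|z|^2/\Delta^2\le1$.

*Step 1: Deconvolution.* Fix a smooth even cutoff $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $L^2=1+\frac1{24}\log n$ and
$$\kappa(\beta)=\frac1{2\pi}\int e^{\tau^2\omega^2/2}\chi(\omega/L)\,e^{i\omega\beta}\,d\omega .$$
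This kernel is real and even, and has integral $1$. Six integrations by parts give
$$|\kappa(\beta)|+|\kappa'(\beta)|\le\Lambda(1+|\beta|)^{-6},\qquad\Lambda=Ce^{3L^2}\asymp n^{1/8}.$$
Define
$$g(t)=\int|t-\Delta\beta|\,\kappa(\beta)\,d\beta=|t|+\int(\Delta|\beta|-|t|)_+\,\kappa(\beta)\,d\beta .$$
Let $g_0(t)=\mathbb E\,g(t+\Delta\tau Z)$ with $Z$ standard normal. It has the same form as $g$, with a kernel whose Fourier transform is $\chi(\omega/L)$. Hence $g_0(t)-|t|=(\Delta/L)\psi(Lt/\Delta)$ for a fixed rapidly decreasing $\psi$, and
$$\|g_0(t)-|t|\|^2\lesssim\Delta^3/L^3.\tag{4}$$

*Step 2: Gaussian comparison.* Since $g''(t)=2\kappa(t/\Delta)/\Delta$, for all real $h$,
$$|g''(t+h)|+\Delta|g'''(t+h)|\le\frac{2\Lambda}\Delta\cdot\frac{1+|h|/\Delta}{1+|t|/\Delta}.$$
Fix $x$, and let $V(x)=\Delta^{-2}\sum_\ell x_\ell^2\,\mathbb Ez_\ell^2\le|x|^2/d$. In $\mathbb E\,g(t+\langle z,x\rangle)$, replace the $z_\ell$ one at a time by Gaussians with the same variances. At each replacement the Taylor terms of order at most two cancel, and the sum of the other coordinates has variance at most $\Delta^2V(x)$. Then move the total variance from $\Delta^2V(x)$ to $\Delta^2\tau^2$, using $\frac d{ds}\mathbb E\,g(t+\sqrt sZ)=\frac12\mathbb E\,g''(t+\sqrt sZ)$. This gives
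$$|\mathbb E_z\,g(\langle w,x\rangle)-g_0(t)|\lesssim\frac{\Lambda\Delta\,Y}{1+|t|/\Delta},\qquad Y=\Big(1+\frac{|x|}{\sqrt d}\Big)\Big(d^{-3/2}\sum_\ell|x_\ell|^3+|V(x)-\tau^2|\Big).$$

Given $t$, we have $x\sim\mathcal N(tu,I-uu^\top)$. The matrix of the quadratic form $V$ has trace $\tau^2$ and norm at most $1/d$. So the conditional mean of $V$ is within $(1+t^2)/d$ of $\tau^2$, and its conditional variance is at most $2/d+4t^2/d^2$. Moments of a Gaussian polynomial of degree two are comparable. Hölder's inequality therefore yields $\mathbb E[Y^2\mid t]\lesssim(1+|t|)^8/d$. Integrating over $t$,
$$\|\mathbb E_z\,g(\langle w,x\rangle)-g_0(t)\|^2\lesssim\Lambda^2\Delta^3/d.\tag{5}$$

*Step 3: Sampling.* Draw $\beta$ with density $|\kappa|/\|\kappa\|_1$, independently of $w$, and set
$$H(x)=|\langle w,x\rangle|+\|\kappa\|_1\,\mathrm{sign}(\kappa(\beta))\,\big(\Delta|\beta|-|\langle w,x\rangle|\big)_+ .$$
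This uses four ReLU units, and $\mathbb EH=\mathbb E_z\,g(\langle w,x\rangle)$.

The hat function in $H$ has squared norm $O(\Delta^3(1+|\beta|)^3)$. For $\Delta<1/4$ this follows from $|w|\ge1/2$, and otherwise from its height. Together with (3), this gives
$$H=|t|+\mathrm{sign}(t)\langle z,x\rangle+R,\qquad\mathbb E\|R\|^2\lesssim\Lambda^2\Delta^3.$$
Let $\bar H$ and $\bar z$ be averages over $n$ independent copies. Then
$$\mathbb E\|\bar H-\mathbb EH-\mathrm{sign}(t)\langle\bar z,x\rangle\|^2\lesssim\Lambda^2\Delta^3/n,\qquad\mathbb E|\bar z|^2\le\Delta^2/n.\tag{6}$$

*Step 4: Cancelling $\bar z$.* The entries of $|\xi|\bar z/\Delta$ lie in $[-1,1]$. Expanding their absolute values in binary gives $\bar z=\sum_{k\ge1}2^{-k}p_k$, where
$$p_k\in\{0,\pm\Delta/|\xi|\}^d,\qquad|p_k|\le2\Delta,\qquad2^{-k}|p_k|\le|\bar z|.$$
Each $p_k$ is a difference $w_k'-w_k''$ of two corners. Set
$$F=\bar H-\sum_{k\le m}2^{-k}\big(|\langle w_k',x\rangle|-|\langle w_k'',x\rangle|\big).$$
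By (3), the distance between the subtracted sum and $\mathrm{sign}(t)\langle\bar z,x\rangle$ is at most
$$2^{1-m}\Delta+C\Delta^{1/2}\sum_k\big(2^{1-k}\Delta|\bar z|\big)^{1/2}\lesssim2^{-m}\Delta+\Delta|\bar z|^{1/2}.$$
Combining this with (4)–(6) and $n\le d$,
$$\mathbb E\|F-|t|\|^2\lesssim\Delta^3\big(L^{-3}+n^{-3/4}+n^{-1/2}\big)+\Delta^24^{-m}.\qquad\square$$

**Proposition C.2.** $\mathrm{Approx}_1(M,\mathrm{INT}_b)\lesssim M^{1-a}+(4^b\log M)^{-3/2}$.

*Proof.* Let $K=\lfloor M/(12+4C_a)\rfloor$. If $K=0$, use the zero network. Otherwise apply Lemma C.1 to each unit $i\le K$, with $n_i=\min\{d,\lceil\sqrt{K/i}\rceil\}$ and $m_i$ from (2). Since $\sum_in_i\le3K$, the total width is at most $M$. By (1) and (2), the error is at most a constant times
$$K^{1-a}+\Delta^3\sum_{i\le K}\lambda_i(\log2n_i)^{-3/2}.$$
For $i\le\sqrt K$ we have $\log2n_i\gtrsim\log M$, because $M\le d^p$. The remaining $\lambda_i$ sum to $O(K^{(1-a)/2})$. $\square$

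### C.2 Two Hidden Layers

The leading teacher units need extra digits. Giving each digit its own neuron would use too much width, so we store the digits in the rounding choices of the other neurons.

**Proposition C.3.** $\mathrm{Approx}_2(M,\mathrm{INT}_b)\le A(M)+C4^{-b}M^{1-a}+Ce^{-cd}$.

*Proof.* As $\beta\to\infty$, $(r\langle w,x\rangle+\beta)_+-\beta$ tends to $r\langle w,x\rangle$ in $L^2$. Second-layer biases remove the constants, so we may treat the first layer as linear. Two second-layer units then compute any multiple of $|\sum_{j\in J}r_j\langle w_j,x\rangle|$, for any set $J$.

Let $K=\lfloor M/(1+C_a)\rfloor$. Take $m_i$ from (2) for $i\le K$, and $m_i=0$ for $i>K$.

Suppose $b\ge3$, so that $\Delta\le2/7$, and put $\eta_i=\xi_i/4$. Assign to each $i\le K$ its own partners $j_1,\dots,j_{m_i}\in\{K+1,\dots,M\}$. This is possible by (2). Set $r_{j_k}=2^{-k}$, and let all other scales be $1$.

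Fix $i\le K$ and a coordinate $\ell$. Let $\eta^-_{j_k\ell}$ be the lower endpoint of the grid interval of $\eta_{j_k\ell}$. The number $\eta_{i\ell}-\sum_k2^{-k}\eta^-_{j_k\ell}$ has absolute value at most $\frac12+\Delta<1$. Write it as $w_{i\ell}+\Delta\rho$, with $w_{i\ell}$ on the grid and $0\le\rho<1$. Round $\eta_{j_k\ell}$ up if the $k$-th binary digit of $\rho$ is $1$, and down otherwise. Then
$$\Big|\eta_{i\ell}-w_{i\ell}-\sum_{k\le m_i}2^{-k}w_{j_k\ell}\Big|\le\Delta2^{-m_i}.$$
Each partner $w_j$ is still a rounding of $\eta_j$. Round the unassigned $\eta_j$ arbitrarily.

For every regular $i\le M$, the second layer can now compute $|\langle\hat u_i,x\rangle|$ with $|\hat u_i-u_i|\le8\Delta2^{-m_i}$. Let the output bias equal the mean over $x$ of the teacher's terms with $i>M$. By (1) and (2), the error is at most
$$A(M)+C\Delta^2\sum_{i\le M}\lambda_i4^{-m_i}+Ce^{-cd}\le A(M)+C4^{-b}M^{1-a}+Ce^{-cd}.$$

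If $b\le2$, write $\xi_i=\sum_{k\ge1}2^{-k}\zeta_{ik}$ with $\zeta_{ik}\in\{\pm1\}^d\subset\mathrm{INT}_b$. For each $i\le K$, use one first-layer unit for each of the first $m_i$ terms. The error is $O(M^{1-a}+e^{-cd})$, which suffices. $\square$

### C.3 General Activations

**Proposition C.4.** The upper bound in Theorem 4.4 holds.

*Proof.* Condition on a regular $\xi_1$. Let $w_j=u_1+z_j$ be independent random corners as in Lemma C.1, for the uniform $q$-point grid. Then $\mathbb E|z_j|^2\le16/q^2$. The variables $\langle z_j,u_1\rangle$, $\langle z_j,z_{j'}\rangle$ for $j\neq j'$, and $|z_j|^2-\mathbb E|z_j|^2$ are bounded and centered, with variance $O(1/d)$. Hence, for fixed $k$,
$$\mathbb E\Big\|\frac1M\sum_jw_j^{\otimes k}-u_1^{\otimes k}\Big\|_F^2\le\frac{e^{16k/q^2}}M+o(1).$$
Choose the polynomial $g_j$ so that the $k$-th Hermite tensor of $g_j(\langle w_j,x\rangle)$ is $\hat\sigma_kw_j^{\otimes k}/M$ when $e^{16k/q^2}\le M$, and zero otherwise. Sum over $k$. $\square$

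### C.4 Estimation Error

**Proposition C.5.** $\mathrm{Bayes}(N)\lesssim(d/N)^{(a-1)/a}$.

*Proof.* If $N/d$ is bounded, output zero. Otherwise let $K=\lfloor(N/d)^{1/a}\rfloor\le d$, so that $Kd/N\le K^{1-a}$ is small.

For each $i\le K$, partition the sphere into at most $(5/\varepsilon_i)^d$ cells of diameter at most $\varepsilon_i=(i/K)^{a/2}$. From each product cell select one $d\times K$ matrix of operator norm at most $C$, if there is one. Let $\mathcal H$ contain $0$ and all functions $\sum_{i\le K}\pm\sqrt{\lambda_i}|\langle\tilde u_i,x\rangle|$, where the $\tilde u_i$ are the columns of a selected matrix. These functions are $O(1)$-Lipschitz, and $\log|\mathcal H|\lesssim Kd$.

Let $g^*\in\mathcal H$ correspond to the true signs and cell, or be $0$ if that cell has no selected matrix. By (1) and Lemma E.1, $\mathbb E\|g^*-f^*\|^2\lesssim K^{1-a}$.

Let $\hat g$ be the least-squares estimator over $\mathcal H$, and let $\|\cdot\|_N$ be the empirical norm. Optimality gives
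$$\|\hat g-f^*\|_N^2\le\|g^*-f^*\|_N^2+2Z\|\hat g-g^*\|_N/\sqrt N,$$
where $Z$ is the largest absolute value of at most $|\mathcal H|$ standard Gaussians. Hence $\mathbb E\|\hat g-g^*\|_N^2\lesssim K^{1-a}$.

To pass to the population norm, let $h$ be $O(1)$-Lipschitz and put $R=1+2\|h\|$. The function $(|h|-R)_+$ vanishes with probability at least $3/4$, so its second moment is at most $4/3$ of its variance. By the Gaussian Poincaré inequality, this variance is $O(\mathbb P(|h|>R))$. Thus $\|h\|^2\lesssim\mathbb E\min(h^2,R^2)$. The Chernoff bound for $\min(h^2,R^2)$ gives
$$\mathbb P\big(\|h\|_N^2\le c\|h\|^2\big)\le\exp\big(-cN\min\{1,\|h\|^2\}\big).$$
Take a union bound over $h\in\mathcal H-g^*$. Outside an event of probability $e^{-Kd}$,
$$\|\hat g-g^*\|^2\lesssim\|\hat g-g^*\|_N^2+Kd/N.$$
On that event, use $\|\hat g-g^*\|^2\lesssim K$. $\square$

## D Lower Bound Analysis

### D.1 Control of Cancellation

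For $z\in\mathbb R^{1+m}$ and $y\in\mathbb R^m$, write $h_z(y)=\langle z,(1,y)\rangle$.

**Lemma D.1 (Local bound).** Let $1\le m\le M$ and
$$F(t,y)=(\text{an affine function})+\sum_{j\le M}v_j\,(t-h_{z_j}(y))_+ .$$
Let $\Gamma\in C^2(\mathbb R^{1+m})$ vanish for $|z|\ge1/(8\sqrt M)$, with $\|\nabla^2\Gamma\|_{\rm op}\le1$. Then, for $y\sim\mathcal N(0,I_m)$,
$$\Big|\sum_jv_j\Gamma(z_j)\Big|\lesssim M^7\,\mathbb EJ(y),\qquad J(y)=\int_{-1/2}^{1/2}|F(t,y)|\,dt .$$

*Proof.* Merge equal points $z_j$. Add the points $(\pm\frac12,0)$ with coefficient zero if they are absent. For a unit vector $z$, the law of $h_z(y)$ has density at most $C$ on $[-\frac14,\frac14]$. With $\eta=c/M^2$, it follows that with probability at least $1/2$,
$$|y|^2\le4M\qquad\text{and}\qquad|h_{z_j}(y)-h_{z_k}(y)|\ge\eta|z_j-z_k|\quad\text{for all }j,k.$$
Fix such a $y$. Relabel the points with $|h_z(y)|\le\frac12$ as $z_1,\dots,z_n$, in increasing order of $h_z(y)$. On the support of $\Gamma$ we have $|h_z(y)|\le\sqrt5/8$. So $\Gamma$ and $\nabla\Gamma$ vanish at $z_1$, at $z_n$ and at all unlisted points.

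If $|y'-y|\le\eta/2$, the order of all the points is the same at $y'$. Between the $i$-th and $(i+1)$-th crossings, $F(t,y')$ therefore equals one affine function
$$\alpha_i\,(t-h_{z_i}(y'))+h_{B_i}(y'),\qquad\alpha_i\in\mathbb R,\quad B_i\in\mathbb R^{1+m}.$$
Consecutive pieces differ by $v_i(t-h_{z_i})$. Hence, for $1<i<n$,
$$v_i=\alpha_i-\alpha_{i-1},\qquad B_i-B_{i-1}=\alpha_{i-1}(z_i-z_{i-1}).$$
Put $\rho_i=|z_{i+1}-z_i|$. Summation by parts, Taylor's formula and a second summation by parts give
$$\begin{aligned}\sum_iv_i\Gamma(z_i)&=-\sum_{i<n}\alpha_i\big(\Gamma(z_{i+1})-\Gamma(z_i)\big)\\&=-\sum_{i<n-1}\langle\nabla\Gamma(z_{i+1}),B_{i+1}-B_i\rangle+E\\&=\sum_{i<n}\langle\nabla\Gamma(z_{i+1})-\nabla\Gamma(z_i),B_i\rangle+E,\end{aligned}$$
where $|E|\le\frac12\sum_{i<n}|\alpha_i|\rho_i^2$. Therefore
$$\Big|\sum_jv_j\Gamma(z_j)\Big|\le\sum_{i<n}\big(\rho_i^2|\alpha_i|+\rho_i|B_i|\big).\tag{7}$$

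At $y'$, the $i$-th gap lies in $[-\frac12,\frac12]$ and has length at least $\eta\rho_i/2$. Since $\int_0^l|\alpha s+\beta|\,ds\gtrsim l^2|\alpha|+l|\beta|$,
$$J(y')\gtrsim\eta^2\sum_{i<n}\big(\rho_i^2|\alpha_i|+\rho_i|h_{B_i}(y')|\big).$$
Take $y'=y+\eta e/2$ with $e$ uniform on the unit sphere. For $B=(B_0,B')$, symmetry and convexity give
$$\mathbb E_e|h_B(y')|\ge\max\big\{|h_B(y)|,\ c\eta|B'|/\sqrt M\big\}\gtrsim\eta|B|/M.$$
The last step uses $|B|\le|h_B(y)|+(1+|y|)|B'|$. So the right side of (7) is at most $CM\eta^{-3}\,\mathbb E_eJ(y')$.

The Gaussian densities at $y$ and $y'$ are comparable, because $\eta|y|\lesssim1$. Averaging over the admissible $y$ finishes the proof. $\square$

**Lemma D.2 (Global bound).** Let $F=v_0+\sum_{j\le M}v_j(\langle w_j,x\rangle-\beta_j)_+$ with $|w_j|=1$, and let $0<\delta\le1$. Let $g\in C^2(\mathbb R^{d+1})$ be even. Suppose that at every point $(w,\beta)$ within $\delta$ of some $(w_j,\beta_j)$, the function $g$ and its first two derivatives have norm at most $e^{-\beta^2/3}$. Then
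$$\Big|\sum_jv_j\,g(w_j,\beta_j)\Big|\lesssim M^{11}\delta^{-2}\|F\|.$$

*Proof.* Both sides are continuous in the $w_j$. After halving $\delta$, we may therefore assume that no two $w_j$ are orthogonal.

*Partition of unity.* Put $r_k=\delta/(40\sqrt M(1+|\beta_k|))$. Choose an even smooth $\chi_k:\mathbb R^{d+1}\to[0,1]$ that equals $1$ at $\pm(w_k,\beta_k)$ and is supported within $r_k$ of these points. Its derivatives of order $i\le2$ can be taken to be $O(r_k^{-i})$. Let
$$g_k=g\,\chi_k\prod_{l<k}(1-\chi_l).$$
Then $\sum_kg_k=g$ at every $(w_j,\beta_j)$. Overlapping supports have comparable radii. So $g_k$ and its first two derivatives are $O\big((M/r_k)^2e^{-\beta_k^2/3}\big)$.

*Local coordinates.* Fix $k$ and a subspace $V$ that contains all $w_j$, with $2\le\dim V\le M+1$. Write the projection of $x$ onto $V$ as $(\beta_k+t)w_k+y$, with $y\in V\cap w_k^\perp$. For $z=(z_0,z')\in\mathbb R\times(V\cap w_k^\perp)$, set
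$$\nu(z)=\sqrt{1+|z'|^2},\qquad w(z)=\frac{w_k-z'}{\nu(z)},\qquad\beta(z)=\frac{\beta_k+z_0}{\nu(z)}.$$
Then $t-h_z(y)=\nu(z)\big(\langle w(z),x\rangle-\beta(z)\big)$.

Each $(w_j,\beta_j)$ equals $\pm(w(z_j),\beta(z_j))$ for some $z_j$, and reversing a ReLU changes it by an affine function. So $F$ has the form in Lemma D.1, with coefficients $v_j/\nu(z_j)$. For $\Gamma(z)=\nu(z)\,g_k(w(z),\beta(z))$, the sum in that lemma is $\sum_jv_jg_k(w_j,\beta_j)$.

Since $\langle w(z),w_k\rangle>0$, only the bump at $+(w_k,\beta_k)$ contributes to $\Gamma$. On the support of $\Gamma$ we have $|z'|\le2r_k$ and $|z_0|\le2r_k+2r_k^2|\beta_k|\le4r_k$. Hence $|z|<1/(8\sqrt M)$ there. By the chain rule,
$$\|\nabla^2\Gamma\|_{\rm op}\lesssim M^3\delta^{-2}(1+|\beta_k|)^4e^{-\beta_k^2/3}.$$
By Cauchy–Schwarz, $\mathbb EJ(y)\le\varphi(|\beta_k|+\frac12)^{-1/2}\|F\|$. The product of the factors that depend on $\beta_k$ is bounded, because $\frac13>\frac14$. Apply Lemma D.1 and sum over $k$. $\square$

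### D.2 Additive Error

**Proposition D.3.** Let $|u|=1$ and $0<\theta\le1$. Let $F$ be as in Lemma D.2, with $1-\langle w_j,u\rangle^2\ge\theta^2$ for all $j$. For every $M$ and every $d\ge2$,
$$\big\|F-|\langle u,\cdot\rangle|\big\|^2\gtrsim\Big(\frac{\theta^2}{\log(2M/\theta)}\Big)^{3/2}.$$

*Proof.* We may assume $\|F\|\le2$. Write $t=\langle u,x\rangle$. For $\omega\ge1$, let $\psi_\omega=\cos(\omega t)-e^{-\omega^2/2}$, which has mean zero. Conditioning on $\langle w_j,x\rangle$ gives $\langle F,\psi_\omega\rangle=\sum_jv_jG(\langle w_j,u\rangle,\beta_j)$, where
$$G(\rho,\beta)=\int_\beta^\infty(s-\beta)\Big[e^{-\omega^2(1-\rho^2)/2}\cos(\omega\rho s)-e^{-\omega^2/2}\Big]\varphi(s)\,ds .$$
The bracket is even in $\rho$ and in $s$, and has Gaussian mean zero. Hence $G(-\rho,-\beta)=G(\rho,\beta)$.

Suppose $1-\rho^2\ge\theta^2/2$. Differentiating under the integral for $\beta\ge0$ shows that $G$ and its first two derivatives are $O(\omega^4e^{-\omega^2\theta^2/4}e^{-\beta^2/3})$. Evenness extends this to $\beta<0$. Lemma D.2 with $\delta=\theta^2/8$ now gives
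$$|\langle F,\psi_\omega\rangle|\lesssim M^{11}\theta^{-4}\omega^4e^{-\omega^2\theta^2/4}.$$
For the target, integration by parts gives $\langle|t|,\psi_\omega\rangle=-\sqrt{2/\pi}\,\omega^{-2}+O(\omega^{-3})$.

Let $\Omega=C\theta^{-1}\sqrt{\log(2M/\theta)}$ with $C$ large. Then $\langle F-|t|,\psi_\omega\rangle\ge\frac12\omega^{-2}$ for all $\omega\ge\Omega$. The function $\Psi=\int_\Omega^{2\Omega}\psi_\omega\,d\omega$ therefore satisfies $\langle F-|t|,\Psi\rangle\ge1/(4\Omega)$. By Plancherel's theorem,
$$\|\Psi\|^2\le\varphi(0)\int_{\mathbb R}\Big(\int_\Omega^{2\Omega}\cos\omega s\,d\omega\Big)^2ds=\pi\varphi(0)\,\Omega .$$
Cauchy–Schwarz yields $\|F-|t|\|^2\gtrsim\Omega^{-3}$. $\square$

### D.3 Effective Model Size

In this subsection and in Section D.5, $\sigma=|\cdot|$.

**Proposition D.4.** If $M\le cd$, then $\mathrm{Approx}_\infty(M,\mathcal C)\gtrsim M^{1-a}$.

*Proof.* Let $I=\{1,\dots,4M\}$. By Lemma E.1, with probability at least $1/2$, the matrix $T_2f_I=\hat\sigma_2\sum_{i\in I}s_i\sqrt{\lambda_i}u_iu_i^\top$ has $4M$ singular values of size at least $c\sqrt{\lambda_{4M}}$. For $F\in\mathcal F_\infty(2M,\mathcal C)$, the matrix $T_2F$ has rank at most $2M$. By the Eckart–Young theorem, $\|F-f_I\|^2\gtrsim M\lambda_{4M}$. Apply Lemma B.2. $\square$

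**Proposition D.5.** For fixed $M,b$ and any $b$-bit formats $\mathcal C_d$,
$$\liminf_{d\to\infty}\mathrm{Approx}_\infty(M,\mathcal C_d)\ge A(M)+c\,4^{-b}M^{1-a}.$$

*Proof.* Fix $K>M$ and $I=\{1,\dots,K\}$. Suppose first that $u_1,\dots,u_K$ are orthonormal. Let $F$ depend only on the projection $\Pi$ onto a subspace $V$ of dimension at most $M$.

The matrix $G=(\langle\Pi u_i,\Pi u_j\rangle)_{i,j\le K}$ satisfies $0\preceq G\preceq I$ and $\mathrm{tr}\,G\le M$. By the Schur product theorem and induction, its entrywise powers satisfy $G^{\circ k}\preceq\mathrm{diag}(G)$ for $k\ge2$. Hence $\|\Pi^{\otimes k}T_kf_I\|_F^2\le\hat\sigma_k^2\sum_i\lambda_iG_{ii}$. Summing over $k\ge2$,
$$\frac{\|F-f_I\|^2}{1-2/\pi}\ge\sum_{i\le K}\lambda_i(1-G_{ii})\ge\sum_{M<i\le K}\lambda_i+\sum_{i\le M}(\lambda_i-\lambda_{M+1})\,\mathrm{dist}^2(u_i,V).$$
The last step uses $\sum_{i>M}G_{ii}\le\sum_{i\le M}(1-G_{ii})$.

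As $d\to\infty$, orthonormalizing the actual vectors moves them by $o(1)$ in probability. So the inequality holds for them up to $o(1)$, uniformly in $V$ and $F$.

Now let $V$ be spanned by $M$ vectors of $\mathcal C_d$. Since $\lambda_i-\lambda_{M+1}\ge a(M+1-i)(M+1)^{-a-1}$, the geometric mean of these $M$ differences is at least $cM^{-a}$. By the AM–GM inequality and Lemma E.2, the last sum is at least $c\,4^{-b}M^{1-a}$ for all such $V$, with probability tending to one. Finally let $K\to\infty$, using $\mathbb E\|f^*-f_I\|^2=\sum_{i>K}\lambda_i$. $\square$

### D.4 General Activations

**Proposition D.6.** The lower bound in Theorem 4.4 holds.

*Proof.* Write $u=u_1$, and let $t_1,\dots,t_d$ be the entries of $\xi_1$. Put $\delta=1/(8q)$. An empirical distribution function of $d$ samples deviates by more than $\varepsilon$ with probability at most $2e^{-2d\varepsilon^2}$ (Massart, 1990). Take $\varepsilon=3\delta/4$. With the stated probability, every interval of length $\delta$ contains at most $2\delta d$ of the $t_\ell$.

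Call a pair $y=\{\ell,\ell'\}$ *far* if $|t_\ell-t_{\ell'}|\ge\delta$. For a far pair define, in terms of the standard basis vectors,
$$E_y=\frac\delta{14d}\cdot\frac{(e_\ell-e_{\ell'})(e_\ell-e_{\ell'})^\top}{(t_\ell-t_{\ell'})^2}.$$
The sum of these matrices is a graph Laplacian. Its weighted degrees are at most
$$\frac\delta{14d}\cdot4\delta d\sum_{n\ge1}\frac1{(n\delta)^2}<\frac12.$$
So $E_0=I-\sum_yE_y$ is positive semidefinite. The numbers $u^\top E_yu$, including $y=0$, form a probability distribution. Each far pair has mass $\delta/(14d|\xi_1|^2)\ge\delta/(14d^2)$.

Let $w$ have at most $q$ distinct entries. At least $d^2/q$ ordered pairs satisfy $w_\ell=w_{\ell'}$. At most $4\delta d^2=d^2/(2q)$ ordered pairs are not far. So $E_yw=0$ for at least $d^2/(4q)$ far pairs, and their total mass is at least $1/(448q^2)$.

Given $w_1,\dots,w_M$ and $k\ge1$, let $P$ be the sum of $E_{y_1}\otimes\dots\otimes E_{y_k}$ over all sequences in which every $w_j$ is annihilated by some factor. Then $0\preceq P\preceq I$, and $Pw_j^{\otimes k}=0$ for all $j$. For $F\in\mathcal G(M,q)$ with these weights, $T_kF$ is a linear combination of the $w_j^{\otimes k}$. A union bound over $j$ gives
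$$\|T_kF-\hat\sigma_ku^{\otimes k}\|_F^2\ge\hat\sigma_k^2\,\langle u^{\otimes k},Pu^{\otimes k}\rangle\ge\hat\sigma_k^2\big(1-Me^{-k/(448q^2)}\big)_+ .$$
Sum over $k$. $\square$

### D.5 Estimation Error

**Proposition D.7.** $\mathrm{Bayes}(N)\gtrsim(d/N)^{(a-1)/a}$.

*Proof.* For a large constant $Q$, let $K=\lceil Q(N/d)^{1/a}\rceil\le2Qd$ and $I=\{K+1,\dots,2K\}$. Let $D$ consist of the samples, all the signs and all $u_i$ with $i\notin I$. Write $\mathsf I$ for mutual information. Independence of the $u_i$, and comparison with the model in which $f_I$ is absent, give
$$\sum_{i\in I}\mathsf I(u_i;D)\le\mathsf I\big((u_i)_{i\in I};D\big)\le\tfrac N2\,\mathbb E\|f_I\|^2\le KdQ^{-a}.$$

Let $(u_i')_{i\in I}$ be a conditionally independent copy of $(u_i)_{i\in I}$ given $D$. The Donsker–Varadhan inequality and Lemma E.1(a) give
$$cd\,\mathbb E\max_{j\in I}\langle u_i,u_j'\rangle^2\le\mathsf I(u_i;D)+\log(CK).$$
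By Lemma E.1(b), $\sum_j\langle u_i,u_j'\rangle^2\lesssim Q$ for all $i$, outside an event of probability $(K+2)e^{-cd}$. Hence
$$\mathbb E\sum_{i,j\in I}\langle u_i,u_j'\rangle^4\le K\big(CQ^{1-a}+o(1)\big)\qquad\text{as }d\to\infty.$$

Put $S=\sum_{i\in I}s_i\sqrt{\lambda_i}\,u_i^{\otimes4}$, and define $S'$ from the copy in the same way. For large $Q$ and $d$,
$$\mathbb E\|S-\mathbb E[S\mid D]\|_F^2=\sum_{i\in I}\lambda_i-\mathbb E\langle S,S'\rangle\ge K\lambda_K\big(2^{-a}-CQ^{1-a}-o(1)\big)\gtrsim K^{1-a}.$$
Since $T_4f^*-\hat\sigma_4S$ is determined by $D$, every estimator has risk at least $cK^{1-a}$. $\square$

## E Concentration Lemmas

**Lemma E.1.** (a) The vector $\xi_1$ is regular with probability at least $1-e^{-cd}$. For every unit vector $e$, we have $\mathbb E\exp(cd\langle u_1,e\rangle^2)\le C$.

(b) With probability at least $1-(K+2)e^{-cd}$, the matrix $U=[u_1,\dots,u_K]$ satisfies $\|U\|_{\rm op}^2\lesssim1+K/d$. If $K\le cd$, its smallest singular value is at least $1/4$ on the same event.

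*Proof.* The first claim follows from Hoeffding's inequality, since $\mathbb E|\xi_1|^2=d/3$. For regular $\xi_1$ we have $d\langle u_1,e\rangle^2\le4\langle\xi_1,e\rangle^2$, and $\langle\xi_1,e\rangle$ is sub-Gaussian. For irregular $\xi_1$, use $\langle u_1,e\rangle^2\le1$ and take $c$ small.

For (b), the matrix $\sqrt3\,[\xi_1,\dots,\xi_K]$ has independent, centered, isotropic sub-Gaussian rows. So its singular values lie within $C(\sqrt K+s)$ of $\sqrt d$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.6.1). Take $s=c\sqrt d$, and use $\sqrt d/2\le|\xi_i|\le\sqrt d$ for regular columns. $\square$

**Lemma E.2 (Distance to a format).** Let $1\le M\le d-2$, $n=d-M-1$ and $\theta=2^{-(b+4)d/n}$. For any $b$-bit format, with probability at least $1-2^{-d}$, every subspace $V$ spanned by $M$ of its vectors satisfies
$$\prod_{i\le M}\mathrm{dist}(u_i,V)\ge\theta^M.$$

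*Proof.* Fix $V$ and enlarge it to dimension $M$. If $\mathrm{dist}(u_1,V)\le r$, the components of $\xi_1$ in $V$ and $V^\perp$ have norms at most $\sqrt d$ and $r\sqrt d$. A $k$-dimensional ball of radius $\sqrt d$ has volume at most $(2\pi)^{k/2}e^{d/2}$. Hence
$$\mathbb P\big(\mathrm{dist}(u_1,V)\le r\big)\le2^{-d}(2\pi)^{d/2}e^d\,r^{n+1}\le4^dr^{n+1}.$$
Integrating gives $\mathbb E\,\mathrm{dist}(u_1,V)^{-n}\le1+4^dn\le8^d$. By independence and Markov's inequality, the product is below $\theta^M$ with probability at most $(8^d\theta^n)^M$. A union bound over at most $2^{bdM}$ subspaces leaves a failure probability of at most $2^{-dM}$. $\square$
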